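\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}

\DeclareMathOperator{\lfp}{lfp}
\newcommand{\DMTL}{DatalogMTL$^\neg$}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\db}{\mathcal{D}}
\newcommand{\ground}{\mathsf{ground}}
\newcommand{\nt}{\mathsf{not}\;}
\newcommand{\mtrue}{\mathit{true}}
\newcommand{\mfalse}{\mathit{false}}
\newcommand{\mundef}{\mathit{undef}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\dia}[1]{\mathord{\ooalign{$\Diamond$\cr
  \hfil\raisebox{.25ex}{$\scriptscriptstyle #1$}\hfil\cr}}}
\newcommand{\dminus}{\dia{-}}
\newcommand{\dplus}{\dia{+}}

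\title{A Short Proof that Two Stable Model Semantics\\
for DatalogMTL with Negation Coincide}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stable models for \DMTL, a temporal rule language with unstratified negation,
have been defined through the logic of here-and-there and through Approximation
Fixpoint Theory. Pollaci proved that the two definitions agree, over the integer
and the rational timeline, for programs without $\bot$ in rule heads. We give a
short, self-contained proof of this theorem in the same generality. The
intersection in the first definition is the Knaster--Tarski formula for the
least fixpoint in the second, so one identity yields both implications.
\end{abstract}

\section{Introduction}

DatalogMTL \cite{Brandt} lets Datalog rules refer to time by means of metric
temporal operators. Its extension \DMTL{} also has negation as failure. For
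example, the rule
\[
\mathit{Alarm}(x)\leftarrow \boxminus_{[0,5]}\mathit{Hot}(x)\wedge
\nt\dminus_{[0,60]}\mathit{Inspected}(x)
\]
raises an alarm for a machine that has been hot throughout the last five minutes
and has not been inspected in the last hour.

Negation was first admitted in stratified programs \cite{Stratified}.
Wa{\l}\k{e}ga et al.\ \cite{Walega} then defined stable models for arbitrary
programs, following Pearce's use of the logic of \emph{here-and-there} (HT)
\cite{Pearce}. Pollaci \cite{Pollaci} gave a second definition, for programs
without $\bot$ in rule heads, by applying Approximation Fixpoint Theory (AFT)
\cite{DMT} to a temporal version $\Psi=(\Psi^1,\Psi^2)$ of Fitting's operator
\cite{Fitting}. The main theorem of that paper \cite[Theorem 5.1]{Pollaci} says
that the two definitions select the same interpretations.

In this paper we derive that theorem from the identity
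\begin{equation}\label{eq:identity}
\lfp\Psi^1(\cdot,I)=\bigcap\{J\mid (J,I)\text{ is an HT-model}\},
\end{equation}
which holds for every model $I$ of a dataset and such a program. Stability in
the sense of AFT amounts to the left side being $I$, and stability in the sense
of HT to the right side being $I$. The proof in \cite{Pollaci} is the only
earlier proof of the theorem that we know. Ours is simpler in three respects.
\begin{enumerate}
\item \emph{One argument for both directions.} The earlier proof treats the two
implications separately. In one of them it shows first that $I$ is a fixpoint
and then that it is the least one, each time checking the HT conditions for an
auxiliary pair. Identity \eqref{eq:identity} replaces all of these steps.
\item \emph{No three-valued models.} In the other implication, the earlier proof
passes from fixpoints to three-valued models and from these to HT-models
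\cite[Propositions 3.3 and 5.1]{Pollaci}. We do not need this intermediate
notion.
\item \emph{No results from AFT.} The earlier proof relies on $\Psi$ being an
approximator \cite[Lemma 4.2 and Theorem 4.1]{Pollaci} and on a general
proposition from \cite{DMT}. We use only two elementary inductions on metric
atoms and the Knaster--Tarski formula, and we prove all three.
\end{enumerate}

Reading HT-models as pre-fixpoints is an established idea. For ordinary programs
it is the description of HT-models by models of the reduct \cite{LPV,Turner}.
Truszczy\'nski \cite{Truszczynski} put it in algebraic form, and Heyninck and
Bogaerts \cite[Definition 3, Propositions 4 and 5]{HB} extended it to
non-deterministic operators; these two works are the closest to our argument. To
deduce Pollaci's theorem from the result of \cite{HB}, one would have to show
that $\Psi$ is an approximator, identify the temporal HT-models with the
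algebraic ones, and match the two notions of minimality. Our contribution is to
show that the identification alone suffices, and that it can be read off the
definitions once a model $I$ is fixed. The agreement of the two semantics for
propositional programs without nested negation is due to Denecker et al.\
\cite{DBV}; see also \cite[Section 6]{CCKR}.

The paper is organized as follows. Section~\ref{sec:prel} recalls AFT and \DMTL.
Section~\ref{sec:three} introduces the three-valued semantics and the
consequence operators, together with the two inductions. Section~\ref{sec:aft}
defines stable models through AFT and, as an aside, reproves that $\Psi$ is an
approximator. Section~\ref{sec:comparison} proves the main theorem.

\section{Preliminaries}\label{sec:prel}

We collect the required notions of fixpoint theory (Section~\ref{sec:prelaft})
and then describe the language (Section~\ref{sec:prelmtl}). Throughout the
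paper, the definitions are those of \cite{Pollaci}, written in set notation.

\subsection{AFT}\label{sec:prelaft}

Let $f$ be a map from sets to sets. A member $X$ of its domain is a
\emph{fixpoint} if $f(X)=X$, and a \emph{pre-fixpoint} if $f(X)\subseteq X$. We
write $X=\lfp f$ if $X$ is a fixpoint contained in every fixpoint. The map is
\emph{monotone} if it preserves inclusion.

\begin{proposition}[Knaster--Tarski \cite{Tarski}]\label{prop:KT}
If $S$ is a set and $f\colon 2^S\to 2^S$ is monotone, then
\[
\lfp f=\bigcap\{X\subseteq S\mid f(X)\subseteq X\}.
\]
\end{proposition}
\begin{proof}
Let $H$ be the intersection of the pre-fixpoints, of which $S$ is one. Each
pre-fixpoint $X$ satisfies $f(H)\subseteq f(X)\subseteq X$, so
$f(H)\subseteq H$. By monotonicity $f(H)$ is then a pre-fixpoint, so
$H\subseteq f(H)$. Finally, every fixpoint is a pre-fixpoint and hence contains
$H$.
\end{proof}

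For a power set $L$, consistent AFT \cite{DMT} works on
$L^c=\{(J,I)\in L^2\mid J\subseteq I\}$ with the \emph{precision order}:
$(J,I)\leq_p(J',I')$ iff $J\subseteq J'$ and $I'\subseteq I$. A
\emph{consistent approximator} of $O\colon L\to L$ is a map
$A=(A^1,A^2)\colon L^c\to L^c$ that preserves $\leq_p$ and satisfies
$A(I,I)=(O(I),O(I))$ for all $I$. Since $A$ is defined on $L^c$, the domain of
$A^1(\cdot,I)$ consists of the subsets of $I$, and that of $A^2(J,\cdot)$ of the
supersets of $J$ in $L$.

\subsection{\DMTL}\label{sec:prelmtl}

The \emph{timeline} $\TT$ is $\mathbb{Z}$ or $\mathbb{Q}$. An \emph{interval} is
a non-empty convex subset of $\TT$ with endpoints in $\TT\cup\{\pm\infty\}$. Fix
a function-free vocabulary. With $P(\mathbf{s})$ standing for a relational atom
and $\delta$ for an interval of non-negative numbers, \emph{metric atoms} and
\emph{head atoms} are generated, respectively, by
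\begin{align*}
M&::=\top\mid\bot\mid P(\mathbf{s})\mid\dminus_\delta M\mid\dplus_\delta M
 \mid\boxminus_\delta M\mid\boxplus_\delta M
 \mid M\,\mathcal{S}_\delta\,M\mid M\,\mathcal{U}_\delta\,M,\\
M&::=\top\mid P(\mathbf{s})\mid\boxminus_\delta M\mid\boxplus_\delta M.
\end{align*}
A \emph{rule} $M\leftarrow B$ has a head atom $M$ and a \emph{body}
\begin{equation}\label{eq:body}
B=M_1\wedge\dots\wedge M_k\wedge\nt M_{k+1}\wedge\dots\wedge\nt M_m
\qquad(0\leq k\leq m),
\end{equation}
where $M_1,\dots,M_m$ are metric atoms. Bodies are always indexed in this way. A
\emph{program} $\Pi$ is a finite set of rules in each of which every head
variable occurs in one of $M_1,\dots,M_k$, outside the left operands of
$\mathcal{S}$ and $\mathcal{U}$. Substituting constants for the variables in all
possible ways gives the set $\ground(\Pi)$. A \emph{dataset} $\db$ is a finite
set of facts $P(\mathbf{s})@\delta$, with $P(\mathbf{s})$ ground and $\delta$
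any interval.

An \emph{interpretation} specifies which ground relational atoms hold at each
time point. We identify it with the set of pairs $(P(\mathbf{s}),t)$ such that
$P(\mathbf{s})$ holds at $t$. The interpretations thus form a power set, denoted
by $\II$. A dataset determines the interpretation
\[
I_\db=\{(P(\mathbf{s}),t)\mid P(\mathbf{s})@\delta\in\db,\ t\in\delta\}.
\]

\begin{definition}\label{def:sat}
Let $I\in\II$ and $t\in\TT$. We always have $I,t\models\top$ and never
$I,t\models\bot$. For the other ground metric atoms,
\[
\begin{array}{l@{\quad\text{iff}\quad}l}
I,t\models P(\mathbf{s}) & (P(\mathbf{s}),t)\in I,\\[2pt]
I,t\models\dminus_\delta M &
  I,t'\models M\text{ for some $t'$ with }t-t'\in\delta,\\[2pt]
I,t\models\boxminus_\delta M &
  I,t'\models M\text{ for all $t'$ with }t-t'\in\delta,\\[2pt]
I,t\models M\,\mathcal{S}_\delta\,N &
  \text{for some $t'$ with }t-t'\in\delta,\ I,t'\models N\text{ and }
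  I,t''\models M\text{ for all }t''\in(t',t).
\end{array}
\]
The clauses for $\dplus_\delta$, $\boxplus_\delta$ and $\mathcal{U}_\delta$ are
the last three with $t'-t$ in place of $t-t'$ and $(t,t')$ in place of $(t',t)$.
For a ground body, $I,t\models B$ means that $I,t\models M_i$ for all $i\leq k$
and $I,t\not\models M_j$ for all $j>k$.
\end{definition}

\begin{definition}
An interpretation $I$ is a \emph{model} of $\db$ and $\Pi$ if $I_\db\subseteq I$
and, for all $M\leftarrow B\in\ground(\Pi)$ and $t\in\TT$, $I,t\models B$
implies $I,t\models M$.
\end{definition}

From now on we fix an arbitrary dataset $\db$ and program $\Pi$, and omit them
from the notation.

\section{The Three-valued Semantics and the Consequence Operators}
\label{sec:three}

A consequence operator evaluates rule bodies and collects the facts required by
the corresponding heads. We treat bodies first and heads second, with one lemma
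for each. Both lemmas are known (see \cite[Proposition 3.3]{Walega} and
\cite[Lemma 4.1 and Proposition 3.1]{Pollaci}), and we include their proofs.

\begin{lemma}\label{lem:mono}
Let $M$ be a ground metric atom, $t\in\TT$ and $J\subseteq I$. If
$J,t\models M$, then $I,t\models M$.
\end{lemma}
\begin{proof}
We use induction on $M$. The claim is immediate for $\top$, $\bot$ and
relational atoms. The clause for a temporal operator only asks that its operands
be satisfied at certain time points, which are determined by $t$, $\delta$ and,
in the existential clauses, a witness $t'$. Keep the same witness and apply the
induction hypothesis at each of these points.
\end{proof}

The pairs $(J,I)\in\II^c$ are called \emph{three-valued interpretations}. By
Lemma~\ref{lem:mono}, the first two cases of the next definition exclude each
other.

\begin{definition}\label{def:three}
Let $(J,I)\in\II^c$ and $t\in\TT$. The value $\sem{M}(J,I,t)$ of a ground metric
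atom $M$ is $\mtrue$ if $J,t\models M$, $\mfalse$ if $I,t\not\models M$, and
$\mundef$ otherwise. Negation exchanges $\mtrue$ and $\mfalse$ and fixes
$\mundef$. Conjunction is the greatest lower bound in the order
$\mfalse<\mundef<\mtrue$.
\end{definition}

A conjunction is $\mtrue$ iff all conjuncts are, and it is $\mfalse$ iff some
conjunct is. For a ground body \eqref{eq:body}, the definition therefore
reads\footnote{Definition~\ref{def:three} is \cite[Definition 3.1]{Pollaci}. We
do not use Remark~1 of that paper, which evaluates a conjunction separately in
$J$ and in $I$ and needs the conjuncts to be free of negation.}
\begin{align}
\sem{B}(J,I,t)=\mtrue&\iff J,t\models M_i\text{ for all }i\leq k
  \text{ and }I,t\not\models M_j\text{ for all }j>k,\label{eq:true}\\
\sem{B}(J,I,t)\neq\mfalse&\iff I,t\models M_i\text{ for all }i\leq k
  \text{ and }J,t\not\models M_j\text{ for all }j>k.\label{eq:notfalse}
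\end{align}

The facts required by a ground head atom $M$ at time $t$ form the set $F(M,t)$
given by
\begin{align*}
F(\top,t)&=\emptyset, &
F(\boxminus_\delta M,t)&=\textstyle\bigcup_{t'\,:\,t-t'\in\delta}F(M,t'),\\
F(P(\mathbf{s}),t)&=\{(P(\mathbf{s}),t)\}, &
F(\boxplus_\delta M,t)&=\textstyle\bigcup_{t'\,:\,t'-t\in\delta}F(M,t').
\end{align*}
(In \cite{Pollaci}, $F$ also records pairs $(\top,t)$, which the operators then
discard.)

\begin{lemma}\label{lem:head}
Let $M$ be a ground head atom, $t\in\TT$ and $J\in\II$. Then $J,t\models M$ if
and only if $F(M,t)\subseteq J$.
\end{lemma}
\begin{proof}
We use induction on $M$. For $\top$ and relational atoms the claim holds by
definition. If $M$ is $\boxminus_\delta N$ or $\boxplus_\delta N$, then
$J,t\models M$ iff $J,t'\models N$ for each index $t'$ of the union defining
$F(M,t)$. By the induction hypothesis, this says that $J$ contains each term
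$F(N,t')$ of that union.
\end{proof}

\begin{definition}\label{def:operators}
The two-valued and three-valued \emph{immediate consequence operators} $T$ and
$\Psi=(\Psi^1,\Psi^2)$ are given, for $I\in\II$ and $J\subseteq I$, by
\begin{align*}
T(I)&=I_\db\cup\textstyle\bigcup\{F(M,t)\mid I,t\models B\},\\
\Psi^1(J,I)&=I_\db\cup\textstyle\bigcup\{F(M,t)\mid\sem{B}(J,I,t)=\mtrue\},\\
\Psi^2(J,I)&=I_\db\cup\textstyle\bigcup\{F(M,t)\mid\sem{B}(J,I,t)\neq\mfalse\},
\end{align*}
where $M\leftarrow B$ ranges over $\ground(\Pi)$ and $t$ over $\TT$.
\end{definition}

\section{Stable Models via Approximation Fixpoint Theory}\label{sec:aft}

The use of AFT for \DMTL{} is justified by the following result
\cite[Theorem 4.1]{Pollaci}. Our proof of the main theorem does not depend on
it, but we record it because it can now be checked in a few lines.

\begin{theorem}\label{thm:approx}
The operator $\Psi$ is a consistent approximator of $T$.
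\end{theorem}
\begin{proof}
A body that is $\mtrue$ is not $\mfalse$, so $\Psi^1(J,I)\subseteq\Psi^2(J,I)$.
Let $J\subseteq J'\subseteq I'\subseteq I$. By Lemma~\ref{lem:mono}, the right
side of \eqref{eq:true} passes from $(J,I)$ to $(J',I')$, and that of
\eqref{eq:notfalse} from $(J',I')$ to $(J,I)$. Hence
$\Psi(J,I)\leq_p\Psi(J',I')$. For $J=I$ both right sides say $I,t\models B$, so
$\Psi(I,I)=(T(I),T(I))$.
\end{proof}

The stable models provided by AFT are the following
\cite[Definition 4.1]{Pollaci}.

\begin{definition}\label{def:aftstable}
A pair $(J,I)\in\II^c$ is a \emph{three-valued stable model} if
\[
J=\lfp\Psi^1(\cdot,I)\qquad\text{and}\qquad I=\lfp\Psi^2(J,\cdot).
\]
A \emph{two-valued stable model} is a model $I$ for which $(I,I)$ is a
three-valued stable model.
\end{definition}

\section{Comparison with the Stable HT-Models}\label{sec:comparison}

We now recall the semantics of \cite{Walega}, in the form given in
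\cite[Section 5]{Pollaci}, and prove that it agrees with
Definition~\ref{def:aftstable}.

\begin{definition}\label{def:ht}
A pair $(J,I)\in\II^c$ is an \emph{HT-model} if $I_\db\subseteq J$ and, for all
$M\leftarrow B\in\ground(\Pi)$ and $t\in\TT$:
\begin{description}
\item[\normalfont(HT1)] if $J,t\models M_i$ for all $i\leq k$ and
$I,t\not\models M_j$ for all $j>k$, then $J,t\models M$;
\item[\normalfont(HT2)] if $I,t\models M_i$ for all $i\leq k$ and
$I,t\not\models M_j$ for all $j>k$, then $I,t\models M$.
\end{description}
An interpretation $I$ is a \emph{stable HT-model} if $(I,I)$ is an HT-model and
\[
I=\bigcap\{J\mid (J,I)\text{ is an HT-model}\}.
\]
\end{definition}

\begin{theorem}\label{thm:main}
Let $\TT$ be $\mathbb{Z}$ or $\mathbb{Q}$, let $\db$ be a dataset, and let $\Pi$
be a program as in Section~\ref{sec:prelmtl} (so $\bot$ occurs in no head). The
stable HT-models of $\db$ and $\Pi$ are exactly their two-valued stable models.
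\end{theorem}
\begin{proof}
The pair $(I,I)$ is an HT-model exactly when $I$ is a model. Both notions of
stability thus require $I$ to be a model, and we assume that it is. Then (HT2)
holds, whatever $J$ is.

For $J\subseteq I$, put $f(J)=\Psi^1(J,I)$. By \eqref{eq:true}, the premise of
(HT1) says $\sem{B}(J,I,t)=\mtrue$. By Lemma~\ref{lem:head}, its conclusion says
$F(M,t)\subseteq J$. So (HT1) and $I_\db\subseteq J$ together say that $J$
contains each of the sets whose union is $f(J)$:
\begin{equation}\label{eq:pre}
(J,I)\text{ is an HT-model}\iff f(J)\subseteq J.
\end{equation}
In particular $f(I)\subseteq I$. By \eqref{eq:true} and Lemma~\ref{lem:mono},
$f$ is monotone, and so it maps $2^I$ into itself. Proposition~\ref{prop:KT} and
\eqref{eq:pre} now give identity \eqref{eq:identity}:
\[
\lfp\Psi^1(\cdot,I)=\bigcap\{J\mid (J,I)\text{ is an HT-model}\}.
\]

Hence $I$ is a stable HT-model if and only if $I=\lfp\Psi^1(\cdot,I)$. This is
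the first of the two equations that Definition~\ref{def:aftstable} imposes on
$(I,I)$, and it implies the second. Indeed, no body is $\mundef$ in $(I,I)$, so
$\Psi^2(I,I)=\Psi^1(I,I)=I$; and $I$ is the least set in the domain of
$\Psi^2(I,\cdot)$.
\end{proof}

\begin{remark}
The theorem is unchanged if Definition~\ref{def:aftstable} does not require $I$
to be a model. If $\Psi^1(I,I)=I$, then $I_\db\subseteq I$, and
$F(M,t)\subseteq I$ for every ground rule $M\leftarrow B$ of $\Pi$ and every $t$
with $I,t\models B$. So $I$ is a model by Lemma~\ref{lem:head}.
\end{remark}

\begin{remark}
Since $\lfp f$ is a pre-fixpoint, \eqref{eq:pre} shows that for each model $I$
there is a least $J$ for which $(J,I)$ is an HT-model. For programs without
$\bot$ in heads, this recovers \cite[Theorem 3.4]{Walega}, which was proved by
transfinite induction. That fixpoint theory yields this result was already
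pointed out in \cite{Pollaci}.
\end{remark}

\section{Conclusions and Future Work}

We have reproved that the HT and AFT stable models of a dataset and a \DMTL{}
program without $\bot$ in heads coincide. Once a model $I$ is fixed, the
HT-models $(J,I)$ correspond to the pre-fixpoints of one monotone map, and each
definition of stability says that the least of them is $I$.

The temporal operators enter only through Lemmas~\ref{lem:mono} and
\ref{lem:head}, so the proof also covers any further body and head operators for
which these lemmas hold. It does not cover disjunctions or diamonds in heads,
which in general have no least set of facts satisfying them. Such heads occur in
Metric Equilibrium Logic \cite{MEL}, and a treatment of that logic by AFT, as
suggested in \cite{Pollaci}, would have to account for them. The
non-deterministic operators of \cite{HB} may be suitable for this purpose.

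\end{document}
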